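# AN OPTIMAL METHOD FOR STRONG SOLUTIONS OF MONOTONE VARIATIONAL INEQUALITIES IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a monotone operator, bounded by $G$ and Lipschitz with constant $L$, on a closed convex set $M$ of diameter $D$ in a Hilbert space. A deterministic method is given which finds $x\in M$ with $\langle T(x),y-x\rangle\ge-\epsilon$ for all $y\in M$ after
$$O\big(1+(GD/\epsilon)^2\ln^2(1+\sqrt{L\epsilon}/G)\big)$$
evaluations of $T$. If $M$ is a ball in infinite dimension and $\epsilon$ is small compared with $GD$ and $LD^2$, then every method, deterministic or randomized, needs this many evaluations up to an absolute factor. The method extends to nonsmooth monotone bifunctions which have bounded subgradients and are uniformly continuous in the first argument.

**Key words.** Variational inequality, monotonicity, strong solution, oracle complexity, lower bound, penalty function.

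## 1. Introduction.

Penalty methods replace a constrained variational inequality by subproblems which can only be solved approximately. In the method of Muu and Oettli [11] every step asks for a point satisfying
$$x\in M,\qquad f(x,y)\ge-\epsilon\quad\forall y\in M, \tag{1.1}$$
where $f$ is a monotone and possibly nonsmooth bifunction. How to find such a point is not discussed there. We call it a *strong $\epsilon$-solution*.

The usual methods for nonsmooth problems deliver *weak* $\epsilon$-solutions, for which $f(y,x)\le\epsilon$ for all $y\in M$. The two notions agree when $\epsilon=0$ [11, Lemma 2.1]. For $\epsilon>0$ the passage from weak to strong depends on how fast $f$ varies in its first argument. In this paper we study the cost of that passage in Hilbert space, measured by the number of evaluations of a subgradient $T(x)$ of $f(x,\cdot)$ at $x$.

Let $M$ have diameter $D$, and let $T$ be monotone and bounded by $G$. Our results cover the following problems.

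- *Operator inequalities.* Here $f(x,y)=\langle T(x),y-x\rangle$, with $T$ Lipschitz with constant $L$. For balls in infinite dimension and small $\epsilon$, the optimal number of evaluations is, up to absolute factors,
$$\Big(\frac{GD}{\epsilon}\Big)^2\ln^2\Big(1+\frac{\sqrt{L\epsilon}}{G}\Big). \tag{1.2}$$

- *Nonsmooth bifunctions.* Suppose that $f$ changes by at most $\epsilon/3$ when its first argument moves by $\delta\le D$. Then $O((GD/\epsilon)^2\ln^2(2D/\delta))$ evaluations suffice, whereas the direct conversion of a weak solution takes $O((GD/\epsilon)^2(D/\delta)^2)$. Our bound is optimal, in the same setting as above, when $\delta/D\le(\epsilon/GD)^3$.

- *Games.* Take $f(x,y)=\sum_i(\varphi_i(y_i,x_{-i})-\varphi_i(x))$. Suppose that the costs $\varphi_i$ are Lipschitz and convex in the player's own variable, and that their partial subgradients form a monotone map. Then an $\epsilon$-Nash equilibrium is found with $O(\epsilon^{-2}\ln^2(1/\epsilon))$ evaluations.

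Weak solutions of operator inequalities can be found with $O(\min\{G^2D^2/\epsilon^2,LD^2/\epsilon\})$ evaluations [12, 14]. The classical lower bounds [14, 15] have these two orders. For strong solutions the order $LD^2/\epsilon$ was reached through [7, 18, 3]. By (1.2), the two kinds of solution have the same order of cost as long as $L\epsilon\le G^2$. Beyond this threshold strong solutions are harder, by the square of a logarithm. We know of no earlier separation of this kind.

Our method builds on the recursive regularization of Allen-Zhu [1]. That technique was applied to nonsmooth convex functions in [6] and to stochastic saddle point problems in [5]; see also [9] for strong solutions of stochastic variational inequalities. Its errors add up linearly over the stages, which leads to the cube of a logarithm. For stochastic convex minimization, [8] gives an upper bound with the cube and a lower bound with the first power.

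Two new ideas lead to the square. We make the error of each stage almost orthogonal to the error accumulated before it. We also construct a bounded monotone operator for which no method can do better.

Section 2 contains the assumptions and four lemmata. The algorithm is described and analyzed in Section 3, and its optimality is proved in Section 4. In Section 5 we return to the constrained problem of [11].

## 2. Problem Statement and Auxiliary Results.

Let $X$ be a real Hilbert space with norm $|\cdot|$. Let $M\subset X$ be nonempty, closed and convex, with diameter at most $D$. We are given $f:M\times M\to\mathbb R$ and $T:M\to X$ satisfying the following *assumptions*:

- (i) $\langle T(x)-T(y),x-y\rangle\ge0$ and $|T(x)|\le G$ for all $x,y\in M$;
- (ii) $f(x,y)\ge\langle T(x),y-x\rangle$ for all $x,y\in M$.

If $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$, then the monotonicity of $T$ follows from (ii). We suppose $0<\epsilon\le GD$, since otherwise every point of $M$ satisfies (1.1). Regularity will be supplied by one of two conditions:

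- (L) $f(x,y)=\langle T(x),y-x\rangle$, and $T$ is Lipschitz with constant $L>0$;
- (U) $|f(x,y)-f(x',y)|\le\epsilon/3$ whenever $|x-x'|\le\delta$, where $0<\delta\le D$.

Under (U) the map $T$ may be discontinuous.

A method knows $M$ and the constants. It evaluates $T$ at adaptively chosen points of $M$ and returns a point of $M$. Only evaluations are counted, so auxiliary convex problems involving $M$ and earlier answers are free. All constants hidden in $O(\cdot)$ from now on are absolute.

We call $(c,v)\in M\times X$ a *$\gamma$-pair* if
$$\langle T(y)-v,c-y\rangle\le\gamma\quad\forall y\in M.$$
This is the enlargement of [2], used as a stopping rule in [10].

Following [13], a *$\beta$-certificate* for a map $g:Z\to X$ consists of finitely many points $x_i\in Z$ and weights $w_i\ge0$, $\sum w_i=1$, with
$$\sum_iw_i\langle g(x_i),x_i-y\rangle\le\beta\quad\forall y\in Z.$$

Let $\bar x=\sum w_ix_i$ be a convex combination of points of $M$. By the monotonicity of $T$, $(\bar x,v)$ is a $\gamma$-pair whenever
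$$\sum_iw_i\langle T(x_i),x_i-y\rangle\le\langle v,\bar x-y\rangle+\gamma\quad\forall y\in M. \tag{2.1}$$

The first lemma says that one long axis of the domain costs almost nothing. Its proof mixes subgradient and ellipsoid steps, in the spirit of [17]. We write $e\otimes e$ for the map $u\mapsto\langle e,u\rangle e$.

**Lemma 2.1.** Let $|e|=1$, $0<h\le1$ and $J=I-(1-h)e\otimes e$. Let $Z$ be closed and convex, with
$$c\in Z\subset\{y:\langle J(y-c),y-c\rangle\le\rho^2\}.$$
Let $|g|\le\Gamma$ on $Z$, and let $n\ge\max\{2\Gamma\rho/\beta,\,3\ln(1/h)\}$ be a positive integer. Then a $\beta$-certificate for $g$ can be found with $6n^2$ evaluations.

**Proof.** By scaling we may take $\rho=\Gamma=1$, so that $\beta\ge2/n$. Start from $x_1=c$ and $A_1=J$. At step $i$ put
$$g_i=g(x_i),\qquad b_i=\langle A_i^{-1}g_i,g_i\rangle^{1/2}.$$
If $g_i=0$, then $x_i$ alone is a certificate. If $0<b_i\le2$, let $A_{i+1}=A_i$. If $b_i>2$, let $A_{i+1}=A_i+g_i\otimes g_i/(nb_i^2)$ and call the step a dilation. In both cases let $x_{i+1}$ be the projection of $x_i-A_i^{-1}g_i/(nb_i)$ onto $Z$ in the norm defined by $A_{i+1}$.

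Suppose that $m$ of the $6n^2$ steps are dilations, and let $A$ be the last operator. We take determinants on the span of $e$ and the $g_i$. Each dilation multiplies the determinant by $1+1/n$ and adds at most $1/(4n)$ to the trace. Therefore
$$h(1+1/n)^m=\det A\le\det(I+A-J)\le\exp(m/(4n)).$$
Since $\ln(1+1/n)\ge1/(2n)$, this gives $m\le4n\ln(1/h)\le4n^2/3$.

Assume that some $y\in Z$ satisfies $\langle g_i,x_i-y\rangle\ge\beta$ for all $i$. Put
$$\Phi_i=\langle A_i(x_i-y),x_i-y\rangle,\qquad s_i=\langle g_i,x_i-y\rangle/b_i.$$
Then $\Phi_1\le1$ and $0<s_i\le\sqrt{\Phi_i}$. At a step without dilation $s_i\ge1/n$, so
$$\Phi_{i+1}\le\Phi_i-2s_i/n+1/n^2\le\Phi_i-1/n^2.$$
At a dilation with $\Phi_i\le4$ we have $s_i^2\le2s_i$, so
$$\Phi_{i+1}\le\Phi_i-2s_i/n+1/n^2+(s_i-1/n)^2/n\le\Phi_i+2/n^2.$$
By induction, $\Phi_i\le1+2m/n^2\le11/3$ throughout. At least $14n^2/3$ steps are not dilations, so the last $\Phi_i$ is negative. This is impossible.

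Hence the convex set $\{(\langle g_i,x_i-y\rangle)_i:y\in Z\}$ misses $[\beta,\infty)^{6n^2}$. A separating hyperplane supplies the weights. Q.E.D.

The next lemma is the known estimate for the extragradient method [12].

**Lemma 2.2.** Let $g$ be monotone and Lipschitz with constant $\Lambda$ on a closed convex set $Z$, all of whose points lie within distance $\rho$ of a given $c\in Z$. Then a $\beta$-certificate for $g$ can be found with $2\lceil\Lambda\rho^2/\beta\rceil$ evaluations.

We now show how to halve $\gamma$ in an arbitrary metric. For a bounded, self-adjoint, coercive operator $H$ write $|u|_H^2=\langle Hu,u\rangle$.

**Lemma 2.3.** Let $(c,v)$ be a $\gamma$-pair with $\gamma>0$, and put
$$Z=\{y\in M:|y-c|_H^2\le2\gamma\},\qquad g(x)=T(x)-v+H(x-c).$$
From a $\gamma/5$-certificate for $g$ on $Z$ one obtains, without further evaluations, a $\gamma/2$-pair $(c',v')$ with $v'=v-Hb$ and $|b|_H^2\le8\gamma$.

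**Proof.** Let $c'=\sum w_ix_i$ and $a(y)=\sum w_i\langle g(x_i),x_i-y\rangle$. The function $a$ is affine, and $a\le\gamma/5$ on $Z$. Since $(c,v)$ is a $\gamma$-pair,
$$a(c)\ge-\gamma+\sum_iw_i|x_i-c|_H^2\ge-\gamma+|c'-c|_H^2.$$
Hence $|c'-c|_H^2\le6\gamma/5$.

Let $z$ maximize $a(y)-\frac12|y-c|_H^2$ over $M$. Then
$$a(y)\le a(z)+\langle H(z-c),y-z\rangle\quad\forall y\in M. \tag{2.2}$$
Taking $y=c$ gives $a(z)-a(c)\ge r^2$, where $r=|z-c|_H$. If $r^2>2\gamma$, the point $y=c+\sqrt{2\gamma}\,(z-c)/r$ lies in $Z$ and has $a(y)\ge-\gamma+\sqrt{2\gamma}\,r>\gamma$, a contradiction. So $z\in Z$, and $a(z)\le\gamma/5$.

Put $b=(c'-c)+(z-c)$ and $v'=v-Hb$. Then $|b|_H^2\le8\gamma$. The convexity of $x\mapsto\langle H(x-c),x-y\rangle$, together with (2.2), gives for all $y\in M$
$$\begin{aligned}\sum_iw_i\langle T(x_i),x_i-y\rangle&\le a(y)+\langle v-H(c'-c),c'-y\rangle\\&\le\gamma/5+\langle v',c'-y\rangle+\langle H(z-c),c'-z\rangle.\end{aligned}$$
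The last term is at most $\frac14|c'-c|_H^2\le3\gamma/10$. Now apply (2.1). Q.E.D.

The last lemma converts pairs into strong solutions. Part (a) is a quantitative form of Minty's argument.

**Lemma 2.4.** Let $(c,v)$ be a $\gamma$-pair.

- (a) Under (U), $f(c,y)\ge-|v|D-\gamma D/\delta-\epsilon/3$ for all $y\in M$.
- (b) Under (L), let $x$ be the projection of $c-(T(c)-v)/(2L)$ onto $M$. Then $f(x,y)\ge-(|v|+3\sqrt{L\gamma})D$ for all $y\in M$.

**Proof.** (a) Let $\lambda=\delta/D$ and $y_\lambda=c+\lambda(y-c)$. The pair inequality at $y_\lambda$ gives $\langle T(y_\lambda),y-c\rangle\ge-|v|D-\gamma/\lambda$. By (ii),
$$f(y_\lambda,y)\ge(1-\lambda)\langle T(y_\lambda),y-c\rangle\ge-|v|D-\gamma/\lambda.$$
Since $|y_\lambda-c|\le\delta$, the assertion follows from (U).

(b) The projection satisfies
$$\langle T(c)-v+2L(x-c),y-x\rangle\ge0\quad\forall y\in M.$$
Taking $y=c$ gives $L|x-c|^2\le\langle T(x)-v,c-x\rangle\le\gamma$. For general $y$ it gives $\langle T(x),y-x\rangle\ge-(|v|+3L|x-c|)D$. Q.E.D.

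## 3. Description of the Algorithm.

The algorithm halves $\gamma$ repeatedly while keeping $v$ small. Comments are given in brackets.

#### Algorithm.

Fix $0<\alpha\le G$ and an integer $K\ge0$. Put $\gamma_k=2^{-k}\alpha D$.

Step 1. [ A weak solution ]

Compute a $\gamma_0$-certificate for $T$ on $M$. Use Lemma 2.1 with $h=1$ if $K\ge1$, and Lemma 2.2 if $K=0$. Set $c_0=\sum w_ix_i$ and $v_0=0$.

Step 2. [ Given a $\gamma_k$-pair $(c_k,v_k)$ ]

For $k=0,\dots,K-1$, choose a unit vector $e_k$ with $v_k=|v_k|e_k$ and put
$$H_k=\frac{\eta^2}{8\gamma_k}\Big(I-\Big(1-\frac1K\Big)e_k\otimes e_k\Big),\qquad\text{where }\eta=\frac{\alpha}{3\sqrt K}.$$
Obtain $(c_{k+1},v_{k+1})$ from Lemma 2.3 with $H=H_k$, computing the certificate by Lemma 2.1. [ The regularization is weak in the direction of $v_k$. ]

Step 3. [ Only under (L) ]

For $j=0,1,\dots$, as long as $L\gamma_{K+j}>\alpha^2$, apply Lemma 2.3 to the current $\gamma_{K+j}$-pair with
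$$H=\mu_jI,\qquad\mu_j=\frac{\alpha^2}{8\gamma_K}\Big(\frac98\Big)^j,$$
computing the certificate by Lemma 2.2. Then return the point given by Lemma 2.4(b).

**Claim 1.** Let $K\ge1$. Then $|v_K|\le\alpha$, and Steps 1 and 2 use $O(G^2K^2/\alpha^2)$ evaluations.

**Proof.** We show $|v_k|^2\le k\alpha^2/K$ by induction. Lemma 2.3 gives $v_{k+1}=v_k-H_kb$, where
$$|H_kb|^2\le\|H_k\|\,|b|_{H_k}^2\le\eta^2,\qquad|\langle H_kb,e_k\rangle|\le|b|_{H_k}|e_k|_{H_k}\le\eta/\sqrt K.$$
Therefore
$$|v_{k+1}|^2\le|v_k|^2+2\alpha\eta/\sqrt K+\eta^2\le|v_k|^2+\alpha^2/K.$$

Step 1 uses $6\lceil2G/\alpha\rceil^2$ evaluations. At stage $k$ of Step 2 we have $|g|\le G+\alpha+\eta/2\le3G$ on $Z$. So Lemma 2.1 applies with
$$h=1/K,\qquad\rho=4\gamma_k/\eta,\qquad\Gamma=3G,\qquad\beta=\gamma_k/5.$$
We may take $n=\lceil360G\sqrt K/\alpha\rceil$, which exceeds $3\ln K$. Each of the $K$ stages thus costs $O(G^2K/\alpha^2)$ evaluations. Q.E.D.

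**Remark.** With $H_k$ a multiple of $I$, the same argument gives only $|v_K|\le K\eta$. One then needs $\eta=\alpha/K$, and the bound has $K^3$ in place of $K^2$.

**Claim 2.** Step 3 uses $O(1+L\gamma_K/\alpha^2)$ evaluations and returns a strong $8\alpha D$-solution.

**Proof.** Stage $j$ changes $v$ by at most $(8\mu_j\gamma_{K+j})^{1/2}=(3/4)^j\alpha$. The last pair therefore has $|v|\le5\alpha$ and $L\gamma\le\alpha^2$. Lemma 2.4(b) gives the stated accuracy.

Stage $j$ costs $2\lceil10(1+L/\mu_j)\rceil$ evaluations. We have $\sum_jL/\mu_j\le72L\gamma_K/\alpha^2$, and there are at most $1+L\gamma_K/\alpha^2$ stages. Q.E.D.

The upper bounds now follow.

**Theorem 3.1.** Let assumptions (i) and (ii) hold, and let $0<\epsilon\le GD$. The algorithm finds a strong $\epsilon$-solution with the following number of evaluations:

- (a) $O\big((GD/\epsilon)^2\ln^2(2D/\delta)\big)$ under (U);
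- (b) $O\big(1+(GD/\epsilon)^2\ln^2(1+\sqrt{L\epsilon}/G)\big)$ under (L).

**Proof.** (a) Take $\alpha=\epsilon/(3D)$ and $K=\lceil\log_2(2D/\delta)\rceil$, and return $c_K$. Then $|v_K|D\le\epsilon/3$ and $\gamma_KD/\delta\le\epsilon/3$. Apply Lemma 2.4(a) and Claim 1.

(b) Take $\alpha=\epsilon/(8D)$ and write $\kappa=L\epsilon/G^2$.

If $\kappa\le2$, take $K=0$. By Lemma 2.2 and Claim 2 the cost is $O(1+LD^2/\epsilon)$. Here $LD^2/\epsilon=(GD/\epsilon)^2\kappa$, and $\kappa$ is comparable to $\ln^2(1+\sqrt\kappa)$.

If $\kappa>2$, take $K=\lceil\log_2\kappa\rceil$. Then $L\gamma_K/\alpha^2\le8(GD/\epsilon)^2$, and the bound follows from Claims 1 and 2. Q.E.D.

## 4. Optimality.

We construct an operator on $\mathbb R^n$ which reveals at most one new coordinate per evaluation. Until the last coordinate is known, its value either has norm at least $1$, or has nonnegative coordinates whose sum is of order $\ln(1/\xi)$. In the second case its norm is at least of order $\ln(1/\xi)/\sqrt n$. Its Lipschitz constant is $O(1/\xi)$. The main point is to keep it monotone and bounded independently of $\xi$.

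Fix $0<\xi\le1/3$. Let $\Omega=\{b\in\mathbb R^n:1\ge b_1\ge\dots\ge b_n\ge0\}$, and put $b_0=1$. For $b\in\Omega$ and $\tau>0$ define
$$F^\tau(b)_k=\ln\frac{b_{k-1}+\tau}{b_k+\tau}=\int_{b_k}^{b_{k-1}}\frac{ds}{s+\tau},\qquad k=1,\dots,n.$$
These coordinates are nonnegative and nonincreasing in $\tau$, while those of $\tau F^\tau(b)$ are nondecreasing in $\tau$.

We raise $\tau$ above $\xi$ only when the vector would otherwise be too long. With $\chi(r)=\min\{1,(r-1)_+/8\}$, put
$$\sigma(b)=\max\Big\{\xi,\ \max_{\xi\le\tau\le1}\tau\,\chi(|F^\tau(b)|)^2\Big\},\qquad F(b)=F^{\sigma(b)}(b).$$

**Lemma 4.1.** For all $b,b'\in\Omega$:

- (a) $|F(b)|\le20$;
- (b) either $|F(b)|\ge1$, or $\sum_kF(b)_k=\ln\dfrac{1+\xi}{b_n+\xi}$;
- (c) $-\langle F(b)-F(b'),b-b'\rangle\ge(\xi/7)\,|F(b)-F(b')|^2$.

**Proof.** (a) If $4\sigma\le1$, the definition of $\sigma$ gives $\chi(|F^{4\sigma}|)\le1/2$, so $|F^{4\sigma}|\le5$. If $4\sigma>1$, then $|F^{4\sigma}|\le\sum_kF_k^{4\sigma}\le\ln2$. In both cases $|F^\sigma|\le4|F^{4\sigma}|\le20$.

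(b) If $\sigma=\xi$, the sum telescopes. Otherwise the maximum defining $\sigma$ is attained at some $\tau\ge\sigma$ with $|F^\tau|>1$, and $|F^\sigma|\ge|F^\tau|$.

(c) Move along the segment from $b'$ to $b$ with velocity $u=b-b'$, and put $u_0=0$. All functions involved are Lipschitz along the segment. Dots denote their derivatives, which exist almost everywhere, and $b$ now denotes the moving point.

For fixed $\tau$ put $r_k=1/(b_k+\tau)$ and $m_k=r_ku_k$. Then $\dot F_k^\tau=m_{k-1}-m_k$. Let $Q_\tau=-\langle\dot F^\tau,u\rangle$. Expanding the squares shows that
$$2Q_\tau=\sum_{k=1}^nr_{k-1}(u_k-u_{k-1})^2+\sum_{k=1}^n(r_k-r_{k-1})u_k^2+r_nu_n^2. \tag{4.1}$$
Since $r_k-r_{k-1}=(b_{k-1}-b_k)r_kr_{k-1}$, every coefficient is nonnegative and nonincreasing in $\tau$. Hence $Q_\tau$ is nonincreasing in $\tau$. We also have
$$2Q_\tau=\sum_{k=1}^n(b_k+\tau)\big((m_k-m_{k-1})^2+m_k^2-m_{k-1}^2\big)\ge\tau|\dot F^\tau|^2. \tag{4.2}$$
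The inequality follows by partial summation, because $b_k$ is nonincreasing in $k$ and $m_0=0$.

Consider an interior point of the segment where $\sigma$ is differentiable, and write $Q=Q_\sigma$. We claim that
$$|\dot\sigma|\le\tfrac14\sqrt{2\sigma Q}. \tag{4.3}$$
If $\sigma=\xi$, then $\sigma$ is at a minimum and $\dot\sigma=0$. Otherwise choose a maximizing $\tau\ge\sigma$. The function $\sqrt\tau\,\chi(|F^\tau|)$ lies below $\sqrt\sigma$ and touches it at this point. Comparing difference quotients on both sides, and using (4.2), we see that the derivative of $\sqrt\sigma$ has modulus at most
$$\tfrac18\sqrt\tau\,|\dot F^\tau|\le\tfrac18\sqrt{2Q_\tau}\le\tfrac18\sqrt{2Q}.$$
This proves (4.3).

Now take $\tau=\sigma$ and $d_k=r_k-r_{k-1}$. The chain rule gives $\dot F=\dot F^\tau-\dot\sigma d$. We have $d_k\ge0$ and $|d|\le\sum_kd_k\le1/\sigma$. By (4.1) and the Cauchy–Schwarz inequality, $|\langle d,u\rangle|\le\sqrt{2Q/\sigma}$. Together with (4.2) and (4.3), this yields
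$$-\langle\dot F,u\rangle\ge Q/2,\qquad|\dot F|\le\tfrac54\sqrt{2Q/\sigma}.$$
Hence $-\langle\dot F,u\rangle\ge\frac{4\sigma}{25}|\dot F|^2\ge\frac\xi7|\dot F|^2$. Integration and Jensen's inequality give (c). Q.E.D.

We next pass from $\Omega$ to the whole space. For $1\le t\le n$, call $x\in\mathbb R^n$ *$t$-flat* if $-\xi\le x_t\le0$ and $x_k\le x_t$ for all $k>t$.

**Lemma 4.2.** There is a monotone map $E:\mathbb R^n\to\mathbb R^n$, bounded by $21$ and Lipschitz with constant $51/\xi$, such that $E(x)=0$ if all $x_k\le-1$. For $t$-flat points $x$ it has the following properties:

- (a) $E(x)_k=0$ for $k>t$, and $E(x)$ is determined by $x_1,\dots,x_t$;
- (b) $|E(x)|\ge\min\{1,\ n^{-1/2}\ln(1/(3\xi))\}$.

**Proof.** On $W=\{z:z_k\le\xi\ \forall k\}$ define
$$b_k(z)=\min\{1,\xi-z_1,\dots,\xi-z_k\},\qquad B(z)_k=\frac{44}{\xi}\Big(z_k-\frac\xi2\Big)_+,$$
and put $A(z)=F(b(z))+B(z)$. Let $\Delta$ denote the difference of values at two points.

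The numbers $q_k=\xi-z_k-b_k(z)$ are nonnegative, and $q_k=0$ whenever $F(b(z))_k>0$. Thus $\langle\Delta F,\Delta q\rangle\le0$, and so $\langle\Delta F,\Delta z\rangle\ge-\langle\Delta F,\Delta b\rangle$. Lemma 4.1(c) now gives
$$\langle\Delta A,\Delta z\rangle\ge\frac\xi7|\Delta F|^2+\frac\xi{44}|\Delta B|^2\ge\frac\xi{51}|\Delta A|^2. \tag{4.4}$$

We use three standard facts about monotone operators on $\mathbb R^n$; see [16].

- A continuous monotone map on a closed convex set $S$, plus the normal cone $N_S$, is maximal monotone.
- A sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other.
- A maximal monotone operator with bounded domain is onto.

Let $V$ be the ball of radius $21$ about $0$. Since $A(z)=0$ when all $z_k\le-1$, these facts show that $(A+N_W)^{-1}+N_V$ is onto. So every $x$ can be written as $x=z+\lambda g$, where $g\in A(z)+N_W(z)$, $|g|\le21$, $\lambda\ge0$, and $\lambda=0$ unless $|g|=21$.

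The elements of $N_W(z)$ are nonnegative, so $z_k=\xi$ would force $g_k\ge22$. Hence $z$ is interior to $W$, and $g=A(z)$. By (4.4) and the monotonicity of $N_V$, any two such representations satisfy
$$\langle\Delta g,\Delta x\rangle\ge(\xi/51)|\Delta g|^2.$$
Therefore $E(x):=g$ is well defined, monotone, and Lipschitz as stated. If all $x_k\le-1$, we may take $z=x$ and $\lambda=0$, which gives $E(x)=0$.

Let $x$ be $t$-flat. Since $z\le x$, we have $z_k\le0$ for $k\ge t$. If $\lambda=0$, then $z=x$. If $\lambda>0$, then $|A(z)|=21$, so $B(z)\ne0$ by Lemma 4.1(a), and $z_j>\xi/2$ for some $j<t$. In both cases
$$z_k\le x_t\le\max_{j\le t}z_j\quad\forall k>t.$$
It follows that $b_k(z)=b_t(z)$, $A(z)_k=0$ and $z_k=x_k$ for $k>t$. Replacing these coordinates of both $x$ and $z$ by other numbers not exceeding $x_t$ leaves $A(z)$ unchanged and preserves the representation. This proves (a).

For (b) we may assume $\lambda=0$. Then $|E(x)|\ge|F(b(x))|$ and $b_n(x)\le2\xi$. Apply Lemma 4.1(b) and the Cauchy–Schwarz inequality. Q.E.D.

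It remains to hide the coordinates by a random rotation, a standard device (see [4]).

**Theorem 4.1.** There is an absolute constant $\vartheta>0$ with the following property. Let $X$ be infinite-dimensional, and let $M$ be a ball of diameter $D$. Consider a possibly randomized method using at most $N$ evaluations.

- (a) Let $\epsilon\le\vartheta\min\{GD,LD^2\}$. If the method finds a strong $\epsilon$-solution with probability at least $1/2$ for every problem satisfying (i), (ii) and (L), then
$$N\ge\vartheta\,(GD/\epsilon)^2\ln^2(1+\sqrt{L\epsilon}/G).$$
- (b) Let $\epsilon\le\vartheta GD$ and $\delta\le D(\epsilon/GD)^3$. If the method does so for every problem satisfying (i), (ii) and (U), then
$$N\ge\vartheta\,(GD/\epsilon)^2\ln^2(2D/\delta).$$

Both statements remain true if an evaluation at $x$ reveals the whole function $f(x,\cdot)$.

**Proof.**

1. Suppose first that $\kappa=L\epsilon/G^2\ge213$ and $\epsilon<GD/84$. By translation and scaling, let $M$ be the unit ball and $G=21$. Then $\epsilon<1/2$ and $L\epsilon\ge306^2$. Put
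$$n=\Big\lfloor\Big(\frac{\ln(L\epsilon)}{8\epsilon}\Big)^2\Big\rfloor,\qquad\xi=\tfrac13\exp(-3\epsilon\sqrt n),\qquad\zeta=\frac{\xi}{n+1}.$$
For orthonormal $a_1,\dots,a_n\in X$ define
$$y(x)_k=2\sqrt n\,\langle a_k,x\rangle-k\zeta,\qquad T(x)=\sum_{k=1}^nE(y(x))_k\,a_k.$$
This operator is monotone and bounded by $21$. Its Lipschitz constant is at most
$$306\sqrt n\exp(3\epsilon\sqrt n)\le(306/\epsilon)\exp(4\epsilon\sqrt n)\le306\sqrt{L/\epsilon}\le L.$$
It vanishes at $x^*=-\sum_ka_k/(2\sqrt n)$, and $|x^*|=1/2$. By monotonicity,
$$\max_{z\in M}\langle T(x),x-z\rangle\ge\langle T(x),x^*\rangle+|T(x)|\ge|T(x)|/2.$$
If $y(x)$ is $t$-flat for some $t$, Lemma 4.2(b) gives $|T(x)|\ge\min\{1,3\epsilon\}>2\epsilon$. Such a point $x$ is not a strong $\epsilon$-solution.

2. Suppose that $N<n$. We may assume that the method evaluates $T$ at $x^1,\dots,x^{n-1}$ and returns $x^n$. Choose the orthonormal system $(a_k)$ uniformly at random in a subspace of dimension $d>n$.

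   Consider an auxiliary run in which the answer at $x^t$ is $\sum_{k\le t}E(\tilde y)_ka_k$, where $\tilde y_k=y(x^t)_k$ for $k\le t$ and $\tilde y_k=-\xi$ for $k>t$. In this run $x^t$ depends only on $a_1,\dots,a_{t-1}$ and on the method's own random choices. Conditionally on these, each $a_k$ with $k\ge t$ is uniform on the unit sphere of a subspace of dimension $d-t+1$. Thus $\langle a_k,x^t\rangle^2$ has expectation at most $1/(d-n)$.

   For large $d$, Chebyshev's inequality shows that with probability at least $3/4$,
$$2\sqrt n\,|\langle a_k,x^t\rangle|\le\zeta/2\quad\text{for all }1\le t\le k\le n.$$
On this event each $y(x^t)$ is $t$-flat. By Lemma 4.2(a) the auxiliary answers are then the true ones, so the two runs coincide. By part 1 the method fails. Averaging over $(a_k)$, we find a fixed operator on which it fails with probability at least $3/4$.

   Hence $N\ge n$, which is the bound in (a).

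3. If $\kappa<213$, apply parts 1 and 2 with the smaller bound $G'=\sqrt{L\epsilon/213}$. The condition $\epsilon<G'D/84$ follows from $\epsilon\le\vartheta LD^2$ when $\vartheta$ is small. We obtain a lower bound of order $LD^2/\epsilon=(GD/\epsilon)^2\kappa$. Since $\kappa\ge\ln^2(1+\sqrt\kappa)$, this completes (a).

4. For (b), take $L=\epsilon/(6D\delta)$. Problems satisfying (i) and (L) then satisfy (U), because $(LD+G)\delta\le\epsilon/3$. Moreover
$$\kappa=\tfrac16(\epsilon/GD)^2(D/\delta)\ge\tfrac16(D/\delta)^{1/3}.$$
For small $\vartheta$, parts 1 and 2 give the result. In all these examples $T(x)$ determines $f(x,\cdot)$, which proves the final assertion. Q.E.D.

**Remark.** Part (b) does not cover jointly Lipschitz bifunctions with a fixed constant, for which $\delta$ is proportional to $\epsilon$. We do not know whether the logarithm in Theorem 3.1(a) is needed for that class.

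## 5. The Constrained Problem.

We return to the problem of [11], in our Hilbert space setting. In addition to (i) and (ii), let $f$ be monotone and convex in its second argument, with $f(x,x)=0$. Let $p:M\to\mathbb R$ be convex, and let $C=\{x\in M:p(x)\le0\}$ be nonempty. An evaluation at $x$ now also returns $p(x)$ and a subgradient of $p$ of norm at most $G$.

We use the penalty function
$$q(x)=p(x)_++3\,(p(x)-\epsilon/2)_+.$$
It is convex, has subgradients of norm at most $4G$, and vanishes exactly on $C$. Let $S(t)$ be the set of strong $\epsilon/8$-solutions for the penalized bifunction
$$f_t(x,y)=tf(x,y)+q(y)-q(x).$$

Le Châtelier's inequality [11, Lemma 2.3] limits the decrease of the penalty when $t$ grows. The change of slope in $q$ allows the same argument to limit its increase.

**Lemma 5.1.** Let $t>0$, $x\in S(t)$ and $x'\in S(2t)$. If $p(x)\le\epsilon/8$, then $p(x')\le\epsilon$.

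**Proof.** Suppose that $p(x')>\epsilon$. Put
$$s=\frac{\epsilon}{4(p(x')-p(x)_+)}\in(0,1),\qquad y=x+s(x'-x),\qquad y'=x'+s(x-x').$$
By convexity, $p(y)\le p(x)_++\epsilon/4$ and $p(y')\le p(x')-\epsilon/4$. Hence $q(y)\le q(x)+\epsilon/4$ and $q(y')\le q(x')-\epsilon$. Testing $x$ against $y$, and $x'$ against $y'$, we obtain
$$st\,f(x,x')\ge tf(x,y)\ge-3\epsilon/8,\qquad st\,f(x',x)\ge tf(x',y')\ge7\epsilon/16.$$
The sum contradicts the monotonicity of $f$. Q.E.D.

**Theorem 5.1.** Let the assumptions of this section hold, with $0<\epsilon\le GD$. Let $0<\delta\le\epsilon/(192G)$ be such that $|f(x,y)-f(x',y)|\le\epsilon/48$ whenever $|x-x'|\le\delta$. Then a point $x\in M$ with
$$p(x)\le\epsilon,\qquad f(x,y)\ge-\epsilon\quad\forall y\in C$$
can be found with
$$O\big((GD/\epsilon)^2\ln^2(D/\delta)\,\ln\ln(16GD/\epsilon)\big)$$
evaluations. Neither a constraint qualification nor condition (3.4) of [11] is needed.

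**Proof.** For $t\le1$, Theorem 3.1(a) applies to $f_t$ with bound $5G$ and accuracy $\epsilon/8$, because $\epsilon/48+4G\delta\le\epsilon/24$. It remains to count the subproblems.

Let $m=\lceil\log_2(2GD/\epsilon)\rceil$. When an index $j\in\{0,\dots,m\}$ is examined, compute $x^j\in S(2^{-j})$. Call $j$ *high* if $p(x^j)>\epsilon$, and *low* if $j>0$ and $p(x^j)\le\epsilon/8$. For all $y\in C$ we have
$$2^{-j}f(x^j,y)\ge q(x^j)-\epsilon/8. \tag{5.1}$$
If $j$ is neither high nor low, then $p(x^j)\le\epsilon$, and either $j=0$ or $q(x^j)>\epsilon/8$. By (5.1), $x^j$ has the required properties.

The index $0$ is never low. The index $m$ is never high, by (5.1) and the bound $f(x^m,y)\le-f(y,x^m)\le GD$. Examine these two indices first. If neither succeeds, bisect the interval of indices, keeping a high left end and a low right end. By Lemma 5.1 the ends cannot become adjacent. So the search succeeds after at most $2+\lceil\log_2m\rceil$ subproblems. Q.E.D.
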